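# Conjugate Points and the Hamiltonian Action in Nonlinear Optimal Control

Claude

*Autonomous unpublished manuscript*

## Foreword

We give a short proof of the conjugate point conditions of Frankowska and Caroff for the Bolza problem with free end point. The final cost is $C^2$, and the Hamiltonian $H$ is $C^2$ in state and costate, with a locally integrably bounded Hessian. An extremal of finite cost without conjugate points is then a strong local minimum. An extremal with an interior conjugate point is not a weak local minimum, provided the data are locally Lipschitz in the state and $H_{pp}$ is positive definite along it on a set of earlier times of positive measure. Both facts follow from one formula for the Hamiltonian action. An example shows that strict convexity of $H$ in $p$ cannot replace this positivity.

**Key Words:** Bolza problem, conjugate point, Hamiltonian action, Riccati differential equation, strong and weak local minima.

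**AMS Subject Classification:** 49K15

## 1 Introduction

We study the minimization of

$$\Phi(x,u)=\varphi(x(T))+\int_{t_0}^T L(t,x(t),u(t))\,dt \tag{1}$$

over the trajectory-control pairs of

$$x'=f(t,x,u(t)),\qquad x(t_0)=x_0,\qquad u(t)\in U. \tag{2}$$

Here $x(t)\in\mathbf R^n$, $U$ is a complete separable metric space, $f,L,\varphi$ are continuous, and controls are measurable. We set $\Phi=+\infty$ when the running cost is not integrable. The Hamiltonian is

$$H(t,x,p)=\sup_{u\in U}\big(\langle p,f(t,x,u)\rangle-L(t,x,u)\big). \tag{3}$$

The main result of Frankowska and Caroff [6] (journal version [5]) extends Jacobi's theory to this problem. It has two parts. The absence of conjugate points implies strong local optimality [6, Theorem 3.5], and an interior conjugate point excludes weak local optimality [6, Theorem 3.7]. Their proof of the first part uses characteristics and dynamic programming. For the second they follow neighboring characteristics beyond the conjugate point, compare two costates, and expand the cost with a third order remainder that must be uniform in the starting time [6, Lemmas 3.8–3.10].

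We work instead with the action

$$\mathcal A(x,p)=\varphi(x(T))+\int_{t_0}^T\big(\langle p,x'\rangle-H(t,x,p)\big)\,dt, \tag{4}$$

in which $p$ is *any* bounded measurable function. The action never exceeds the cost, and it is a limit of costs when $x'=H_p(t,x,p)$. Sufficiency follows from the first property by one substitution for $p$. The second property lets us use $p$ as the control. Since $p$ need not solve an adjoint equation, it ranges over a vector space and may jump. Necessity then reduces to testing a quadratic form on two explicit functions.

Beyond Taylor's formula and dominated convergence, only existence, uniqueness and Gronwall's lemma for differential equations are used. We need no field of characteristics, value function, maximum principle or selection theorem. Several assumptions of [6] also disappear: completeness of the Hamiltonian system, differentiability of $f$ and $L$, and Lipschitz continuity of the second derivatives of $H$ and $\varphi$.

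One hypothesis requires care. In [6, Theorem 3.7], $H(t,x,\cdot)$ is assumed "strictly convex". We take this to mean $H_{pp}>0$ and prove the theorem under a weaker condition. If $H_{pp}$ is allowed to degenerate freely, the statement is false (section 4).

Several ingredients are classical. The sufficiency proof is a compressed form of the quadratic verification argument, which goes back to Legendre and was developed for Hamiltonians by Zeidan [9, 10]. Testing a second variation on a broken Jacobi field is Bliss's method [2], and the quadratic form we reach is the usual one for linear Hamiltonian systems [7]. The main simplification is the direct passage from problem (1), (2) to that form. The second variations in [1, 3, 11] are taken with respect to the control and need smoothness in $u$, which is not available here. In [4], conjugate points are excluded through sensitivity relations for the value function, along globally optimal trajectories.

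Section 2 introduces the Riccati equation. Section 3 proves the two optimality conditions, and section 4 discusses the convexity assumption.

## 2 Matrix Riccati Equations and Jacobi Fields

We write $H''$ for the Hessian of $H$ in $(x,p)$ and assume throughout:

**A₁)** $\varphi\in C^2$, $H$ is finite, and $H(t,\cdot,\cdot)\in C^2$ for almost all $t$. For every $r>0$ there is $\gamma_r\in L^1$ such that $\|H''(t,x,p)\|\le\gamma_r(t)$ for almost all $t$ and all $|x|,|p|\le r$.

Fix a solution on $[t_0,T]$ of

$$\bar x'=H_p(t,\bar x,\bar p),\quad -\bar p'=H_x(t,\bar x,\bar p),\quad \bar x(t_0)=x_0,\quad \bar p(T)=-\nabla\varphi(\bar x(T)). \tag{5}$$

Put $r=2+\|\bar x\|_\infty+\|\bar p\|_\infty$, $\gamma=\gamma_r$ and $G=\varphi''(\bar x(T))$. Evaluating at $(t,\bar x(t),\bar p(t))$, put

$$A(t)=\frac{\partial H_p}{\partial x},\qquad B(t)=H_{pp},\qquad C(t)=H_{xx}.$$

By (3), $H$ is lower semicontinuous, hence Borel, and it is convex in $p$. So these matrices are integrable and $B\ge0$. The associated Riccati equation is

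$$P'+A^*P+PA+PBP+C=0,\qquad P(T)=-G. \tag{6}$$

**Definition 2.1 (Conjugate Point)** *A time $t_c$ is conjugate to $T$ if the solution of (6) exists on $]t_c,T]$ but has no continuous extension to $[t_c,T]$.*

Thus $[t_0,T]$ contains no conjugate point exactly when $P$ exists on all of $[t_0,T]$.

**Lemma 2.2** *If $t_c\in[t_0,T]$ is conjugate to $T$, then the Jacobi system*

$$v'=Av+B\pi,\qquad -\pi'=Cv+A^*\pi,\qquad \pi(T)=-Gv(T) \tag{7}$$

*has a solution with $v(t_c)=0$ and $\pi(t_c)\neq0$.*

**Proof** — Let $(X,Y)$ be the matrix solution of (7) with $X(T)=I$. Then $D=Y-PX$ satisfies $D'=-(A^*+PB)D$ and $D(T)=0$, so $Y=PX$ on $]t_c,T]$. If $X(t_c)$ were invertible, $YX^{-1}$ would extend $P$ to $t_c$. Hence $X(t_c)\xi=0$ for some $\xi\ne0$. The solution $(v,\pi)=(X\xi,Y\xi)$ is nonzero at $T$, and therefore also at $t_c$. □

We next record Taylor's formula along $(\bar x,\bar p)$. For $z=(y,q)\in\mathbf R^{2n}$ set

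$$\begin{aligned}
h(t,y,q)&=H(t,\bar x+y,\bar p+q)-H(t,\bar x,\bar p)-\langle H_x(t,\bar x,\bar p),y\rangle-\langle H_p(t,\bar x,\bar p),q\rangle,\\
\psi(y)&=\varphi(\bar x(T)+y)-\varphi(\bar x(T))-\langle\nabla\varphi(\bar x(T)),y\rangle,\\
M(t,y,q)&=\langle Cy,y\rangle+2\langle Ay,q\rangle+\langle Bq,q\rangle .
\end{aligned}$$

For $0<\delta\le1$ define

$$\omega_\delta(t)=\sup_{|z|\le\delta}\|H''(t,\bar x+y,\bar p+q)-H''(t,\bar x,\bar p)\|,\qquad \eta_\delta=\sup_{|y|\le\delta}\|\varphi''(\bar x(T)+y)-G\|.$$

The function $\omega_\delta$ is measurable, since rational $z$ suffice, and $\omega_\delta\le2\gamma$. By dominated convergence, $\|\omega_\delta\|_{L^1}+\eta_\delta\to0$ as $\delta\to0$. For $|z|\le\delta$ we have

$$|2h-M|\le\omega_\delta|z|^2,\qquad |h_q-Ay-Bq|\le\omega_\delta|z|,\qquad |2\psi(y)-\langle Gy,y\rangle|\le\eta_\delta|y|^2. \tag{8}$$

## 3 Local Minima of the Bolza Problem

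Let $\bar u$ be a control corresponding to $(\bar x,\bar p)$. This means that $(\bar x,\bar u)$ solves (2) and that $\bar u(t)$ attains the supremum defining $H(t,\bar x(t),\bar p(t))$ for almost all $t$.

**Definition 3.1** *The pair $(\bar x,\bar u)$ is a weak (resp. strong) local minimum if its cost is finite and there is $\rho>0$ such that $\Phi(x,u)\ge\Phi(\bar x,\bar u)$ for all pairs solving (2) with $\|x'-\bar x'\|_{L^1}<\rho$ (resp. $\|x-\bar x\|_\infty<\rho$).*

**Proposition 3.2** *Assume A₁) and $\Phi(\bar x,\bar u)<+\infty$. Let $y$ be absolutely continuous with $y(t_0)=0$, and let $q$ be bounded and measurable. Then*

$$\mathcal A(\bar x+y,\bar p+q)-\Phi(\bar x,\bar u)=\psi(y(T))+\int_{t_0}^T\big(\langle q,y'\rangle-h(t,y,q)\big)\,dt, \tag{9}$$

*and all the integrands involved are integrable.*

**Proof** — We have $L(t,\bar x,\bar u)=\langle\bar p,\bar x'\rangle-H(t,\bar x,\bar p)$. By (5), the two integrands on the left therefore differ by

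$$\langle q,y'\rangle-h(t,y,q)+\langle\bar p,y\rangle',$$

which is integrable by A₁). The last term integrates to $-\langle\nabla\varphi(\bar x(T)),y(T)\rangle$. □

**Theorem 3.3 (Sufficient Condition)** *Assume A₁) and $\Phi(\bar x,\bar u)<+\infty$. If $[t_0,T]$ contains no conjugate point, then $(\bar x,\bar u)$ is a strong local minimum.*

The cost is automatically finite when $H$ is continuous, so this contains [6, Theorem 3.5].

**Proof** — Perturb (6) by the Taylor errors:

$$P_\delta'+A^*P_\delta+P_\delta A+P_\delta(B+\omega_\delta I)P_\delta+C+\omega_\delta I=0,\qquad P_\delta(T)=-G+\eta_\delta I.$$

As long as $\|P_\delta-P\|\le1$, we have $\|(P_\delta-P)'\|\le c\,(\gamma\|P_\delta-P\|+\omega_\delta)$, where $c$ depends only on $\|P\|_\infty$. By Gronwall's lemma we may fix $\delta$ so small that $P_\delta$ exists on $[t_0,T]$. It is symmetric by uniqueness.

Let $(x,u)$ solve (2) with $\|x-\bar x\|_\infty<\delta/(1+\|P_\delta\|_\infty)$. Put $y=x-\bar x$ and $q=P_\delta y$, so that $|(y,q)|\le\delta$. The equation for $P_\delta$ and (8) give

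$$\langle P_\delta y,y\rangle'=2\langle q,y'\rangle-M(t,y,q)-\omega_\delta\,(|y|^2+|q|^2)\le2\big(\langle q,y'\rangle-h(t,y,q)\big).$$

By (3), $\Phi(x,u)\ge\mathcal A(x,\bar p+q)$. Hence (9) and the last inequality of (8) yield

$$\Phi(x,u)-\Phi(\bar x,\bar u)\ \ge\ \psi(y(T))+\tfrac12\langle P_\delta(T)y(T),y(T)\rangle\ \ge\ 0.\qquad\square$$

The necessary condition also uses hypothesis H₁) of [6]:

**A₂)** For every $r>0$ there is $k_r\in L^1$ such that, for almost all $t$ and all $u\in U$, the maps $f(t,\cdot,u)$ and $L(t,\cdot,u)$ are $k_r(t)$-Lipschitz on $\{|x|\le r\}$.

**Theorem 3.4 (Necessary Condition)** *Assume A₁) and A₂). Let $t_c>t_0$ be conjugate to $T$, and let $B(t)$ be positive definite on a subset of $[t_0,t_c]$ of positive measure. Then $(\bar x,\bar u)$ is not a weak local minimum.*

The condition on $B$ holds if $H_{pp}>0$, or merely if $B$ is continuous and $B(t_c)>0$. So this contains [6, Theorem 3.7], with strict convexity understood as in the introduction.

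By Definition 3.1 we may suppose $\Phi(\bar x,\bar u)<+\infty$. We need two lemmas. The first shows that $p$ can serve as a control, even if the supremum in (3) is not attained.

**Lemma 3.5** *Assume A₁) and A₂). Let $p$ be measurable and let $x'=H_p(t,x,p)$, $x(t_0)=x_0$, with $\|x-\bar x\|_\infty\le1$ and $\|p-\bar p\|_\infty\le1$. Then there are pairs $(x_\sigma,u_\sigma)$ solving (2) such that $x_\sigma'\to x'$ in $L^1$ and $\Phi(x_\sigma,u_\sigma)\to\mathcal A(x,p)$ as $\sigma\to0+$.*

**Proof** — Fix a dense sequence in $U$. For $0<\sigma\le1$, let $u_\sigma(t)$ be its first term for which

$$e(t):=H(t,x,p)-\langle p,f(t,x,u_\sigma)\rangle+L(t,x,u_\sigma)\le\sigma^2.$$

This defines a measurable control, and $e\ge0$. For every unit vector $\nu$, (3) and A₁) give

$$\sigma\langle\nu,f(t,x,u_\sigma)\rangle-e\ \le\ H(t,x,p+\sigma\nu)-H(t,x,p)\ \le\ \sigma\langle\nu,x'\rangle+\gamma\sigma^2.$$

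Thus $|f(t,x,u_\sigma)-x'|\le\sigma(1+\gamma)$. Consequently, in $L^1$,

$$f(t,x,u_\sigma)\to x',\qquad L(t,x,u_\sigma)\to\langle p,x'\rangle-H(t,x,p).$$

By A₂) and Gronwall's lemma, for small $\sigma$ the solution $x_\sigma$ of (2) with control $u_\sigma$ exists on $[t_0,T]$, and $\|x_\sigma-x\|_\infty=O(\sigma)$. By A₂) again, both limits persist when $x$ is replaced by $x_\sigma$ on their left sides. □

For bounded measurable $q$, let $w_q$ solve $w'=Aw+Bq$, $w(t_0)=0$. Define the symmetric bilinear form

$$Q(q,\tilde q)=\langle Gw_q(T),w_{\tilde q}(T)\rangle+\int_{t_0}^T\big(\langle Bq,\tilde q\rangle-\langle Cw_q,w_{\tilde q}\rangle\big)\,dt.$$

**Lemma 3.6** *Assume A₁) and A₂). If $(\bar x,\bar u)$ is a weak local minimum, then $Q(q,q)\ge0$ for every bounded measurable $q$.*

**Proof** — Let $y_\varepsilon$ solve $y'=h_q(t,y,\varepsilon q)$, $y(t_0)=0$. Since $|h_q(t,z)|\le\gamma|z|$ for $|z|\le1$, Gronwall's lemma shows that for small $\varepsilon>0$ this solution exists on $[t_0,T]$ and $|(y_\varepsilon,\varepsilon q)|\le c\varepsilon$, with $c$ independent of $\varepsilon$. By (8), the function $d=y_\varepsilon/\varepsilon-w_q$ satisfies $|d'-Ad|\le c\,\omega_{c\varepsilon}$ and $d(t_0)=0$. Hence

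$$y_\varepsilon/\varepsilon\to w_q\ \text{ uniformly},\qquad y_\varepsilon'/\varepsilon\to w_q'\ \text{ in }L^1.$$

The functions $x=\bar x+y_\varepsilon$ and $p=\bar p+\varepsilon q$ satisfy $x'=H_p(t,x,p)$ and $\|x'-\bar x'\|_{L^1}=O(\varepsilon)$. For each small $\varepsilon$, Lemma 3.5 and weak minimality therefore give $\mathcal A(x,p)\ge\Phi(\bar x,\bar u)$. Multiply (9) by $2/\varepsilon^2$ and let $\varepsilon\to0$, using (8):

$$0\le\langle Gw_q(T),w_q(T)\rangle+\int_{t_0}^T\big(2\langle q,w_q'\rangle-M(t,w_q,q)\big)\,dt=Q(q,q).\qquad\square$$

**Proof of Theorem 3.4** — Take $(v,\pi)$ from Lemma 2.2 and put $q_0=\pi\mathbf 1_{[t_c,T]}$. Since $v(t_c)=0$, we have $w_{q_0}=v\mathbf 1_{[t_c,T]}$. For any $q$, (7) gives $\langle\pi,w_q\rangle'=\langle B\pi,q\rangle-\langle Cv,w_q\rangle$. Integrating over $[t_c,T]$ and using $\pi(T)=-Gv(T)$, we get

$$Q(q_0,q)=-\langle\pi(t_c),w_q(t_c)\rangle.$$

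In particular $Q(q_0,q_0)=0$.

Let $q_1$ solve $-q_1'=A^*q_1$ on $[t_0,T]$ with $q_1(t_c)=\pi(t_c)$. It never vanishes, and $\langle q_1,w_{q_1}\rangle'=\langle Bq_1,q_1\rangle$. Therefore

$$Q(q_1+\lambda q_0,\,q_1+\lambda q_0)=Q(q_1,q_1)-2\lambda\int_{t_0}^{t_c}\langle Bq_1,q_1\rangle\,dt. \tag{10}$$

The integral is positive by the assumption on $B$, so (10) is negative for large $\lambda$. By Lemma 3.6, $(\bar x,\bar u)$ is not a weak local minimum. □

## 4 Strict Convexity of the Hamiltonian

Positive definiteness of $B$ entered only in the last step. Without it, (10) still gives a necessary condition.

**Corollary 4.1** *Assume A₁) and A₂). Let $(\bar x,\bar u)$ be a weak local minimum, let $t_c>t_0$ be conjugate to $T$, and let $(v,\pi)$ be as in Lemma 2.2. Then $v=0$ on all of $[t_0,t_c]$.*

**Proof** — By Lemma 3.6, the integral in (10) is zero. Since $B\ge0$, we get $Bq_1=0$ almost everywhere on $[t_0,t_c]$. On that interval $(0,q_1)$ then solves the differential equations in (7). It agrees with $(v,\pi)$ at $t_c$, hence throughout the interval. □

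This case can occur when $H(t,x,\cdot)$ is strictly convex only in the sense of the strict midpoint inequality.

**Example** — Let $n=1$, $[t_0,T]=[0,2]$, $x_0=0$, $U=\mathbf R^2$ and $b(t)=\sqrt{2\max(t-1,0)}$. Take

$$f=b(t)u_1+u_2,\qquad L=\tfrac12u_1^2+\tfrac34|u_2|^{4/3},\qquad\varphi(x)=\tfrac12(x^4-x^2).$$

Then $H=\frac12b(t)^2p^2+\frac14p^4$ is strictly convex in $p$, and all the regularity assumptions of [6, Theorem 3.7] hold. Along $\bar x=\bar p=0$, with $\bar u=0$, equation (6) reads

$$P'+b^2P^2=0,\qquad P(2)=1.$$

Its solution is $P(t)=(t-1)^{-2}$, so $t_c=1>t_0$ is a conjugate point.

Now let $(x,u)$ be any pair solving (2), and take $p$ equal to the constant $\xi=x(2)$. Since $\int_0^2b^2\,dt=1$,

$$\Phi(x,u)\ge\mathcal A(x,\xi)=\varphi(\xi)+\xi^2-\tfrac12\xi^2-\tfrac12\xi^4=0=\Phi(\bar x,\bar u).$$

So $(\bar x,\bar u)$ is a global minimum. A nondegeneracy condition on $H_{pp}$, such as the one in Theorem 3.4, is therefore indispensable. □
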